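\documentclass{article}

\usepackage{fullpage}
\usepackage{charter}
\usepackage[american]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}

\title{Predictability of Local-Priority Schedulers on Unrelated Multiprocessors,\\ and a Predictable Scheduler with Polylogarithmic Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider independent real-time jobs on $m$ unrelated processors, with free preemption and migration. Cucu-Grosjean and Goossens proved that Fixed-Job Priority (FJP) schedulers are \emph{predictable} in this model: shortening some jobs delays no job. We extend their theorem to \emph{Local-Priority} (LP) schedulers. Here each processor has its own priority order, which may depend on time but not on the progress of the jobs, and conflicts are settled by stable matching.

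The larger class is exponentially more efficient when execution times are unknown. An FJP scheduler that does not read execution times needs speed $m$ to schedule every feasible job set. For integer releases and deadlines, we give an online LP scheduler that does not read them either and needs speed $O(\log^2 m)$. A second one needs speed $O(\log(m\Delta))$ when the relative deadlines are within a known factor $\Delta$ of each other. For $\Delta$ polynomial in $m$, this is optimal up to a constant among all deterministic schedulers that do not read execution times, predictable or not.
\end{abstract}

\sloppy

\section{Introduction}\label{intro}

The workload of a real-time system consists of \emph{jobs}, usually produced by recurring tasks. Job $J_i=(r_i,e_i,d_i)$ is released at time $r_i$ and must receive $e_i$ units of work by its deadline $d_i$. The time that this work takes depends on the platform, of which three kinds are usually considered.

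\begin{description}
\item[Identical processors] All jobs progress at one common rate.
\item[Uniform processors] The rate depends on the processor only.
\item[Unrelated processors] Job $J_i$ progresses on processor $\pi_j$ at an arbitrary rate $s_{i,j}\ge0$.
\end{description}

We work with the last and most general kind, under the usual assumptions:
\begin{itemize}
\item jobs are independent and can be \emph{preempted} at no cost;
\item jobs can \emph{migrate} between processors at no cost;
\item jobs are \emph{sequential}: none uses two processors at once.
\end{itemize}

A Fixed-Job Priority (FJP) scheduler, such as Earliest Deadline First (EDF), orders the jobs once and for all. At each instant the active jobs choose processors in that order, each taking the fastest one left.

Execution requirements are rarely known exactly. At best one has a worst-case execution time (WCET) for each job. A scheduler is \emph{predictable} if decreasing execution requirements never makes a job start or finish later. For a given set of jobs, one simulation with the WCETs then yields the worst-case completion time of every job. One also wants the scheduler to use the platform well. This is measured by its \emph{speedup factor}, the processor speed at which it meets all deadlines of every job set that is feasible at speed one.

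On identical processors EDF does well on both counts. It is predictable~\cite{Ha} and has speedup factor $2-1/m$~\cite{PSTW}. It is moreover \emph{oblivious}: it reads neither execution requirements nor WCETs, so its behavior does not suffer from pessimistic or wrong estimates. We ask how much of this can be kept on unrelated processors.

\paragraph*{Related work.} The predictability of FJP schedulers is due to Ha and Liu~\cite{Ha} for identical processors. Cucu-Grosjean and Goossens extended it to uniform~\cite{CG06} and then to unrelated processors~\cite{CG}, and repaired the original argument. Han and Park~\cite{HP} treated Least Laxity First on identical processors. The FJP result fails for gang jobs~\cite{GB}. Zhu et al.~\cite{Zhu} recently removed timing anomalies on heterogeneous systems by imposing deterministic execution constraints. Tang, Voronov and Anderson~\cite{TVA} adapted EDF to unrelated processors through matchings that weigh urgency against rate, with bounded tardiness as the goal.

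In online scheduling, oblivious algorithms are called non-clairvoyant. For the makespan of $n$ jobs, Shmoys, Wein and Williamson~\cite{SWW} gave an $O(\log n)$ ratio on unrelated processors and an $\Omega(\log m)$ lower bound on uniform ones. Im, Kulkarni and Munagala~\cite{IKM} singled out the settings in which, under Proportional Fairness, the departure of a job slows no other job. Unrelated processors are not among these settings~\cite{JLM}. The recent guarantees of J\"ager, Lindermayr and Zondervan~\cite{JLZ1,JLZ2} do cover unrelated processors, but concern sums of completion or flow times. We know of no earlier scheduler for unrelated processors that is predictable, is oblivious, and has a speedup factor $o(m)$.

\paragraph*{This research.} We extend the theorem of~\cite{CG} from FJP schedulers to Local-Priority (LP) schedulers, whose priorities may depend on the processor and on time (Theorem~\ref{th:pred}). We then show what the extension gains. Among oblivious schedulers, the best speedup factor in the FJP class is exactly $m$ (Theorem~\ref{th:fjp}). The LP class contains online oblivious schedulers with the following speedup factors, whatever the number of jobs and their rates (Theorem~\ref{th:speed}):
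\begin{itemize}
\item $O(\log^2 m)$, for arbitrary integer releases and deadlines;
\item $O(\log(m\Delta))$, when relative deadlines are within a known factor $\Delta$ of each other.
\end{itemize}
For $\Delta$ polynomial in $m$, the second bound matches the lower bound of~\cite{SWW} for deterministic oblivious schedulers.

Our assignment rule is the deferred acceptance procedure of Gale and Shapley~\cite{GS}. Its monotonicity (Lemma~\ref{lem:mono}) is known in matching theory~\cite{GSo,Cr}. The speedup analysis uses exponential weights, as in online load balancing~\cite{AAFPW}, and prices read off the schedule, as in dual fitting~\cite{AGK}. The main difficulty is to handle deadlines of arbitrarily different scales with priorities that cannot react to the progress of the jobs.

\paragraph*{Organization.} Section~\ref{sec:model} gives the model and defines LP schedulers. Section~\ref{sec:CG} recalls the theorem of~\cite{CG} and shows its limits. Section~\ref{sec:pred} proves that LP schedulers are predictable, and Section~\ref{sec:speed} proves the speedup bounds.

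\section{Model and definitions}\label{sec:model}

The platform has $m\ge2$ processors $\pi_1,\dots,\pi_m$. The job set $J$ may be infinite, but only finitely many jobs are released in any bounded interval. Time is continuous, $e_i>0$, and $0\le r_i<d_i$ are integers. The \emph{window} of $J_i$ is $I_i\equals[r_i,d_i)$ and its \emph{relative deadline} is $D_i\equals d_i-r_i$. All intervals are half-open in this way, and $|E|$ is the measure of a set $E$ of instants.

Processor $\pi_j$ is \emph{eligible} for $J_i$ if $s_{i,j}>0$, and each job has at least one eligible processor. As in~\cite{CG}, each job \emph{ranks} its eligible processors from fastest to slowest, with ties broken in a fixed way. Dividing $e_i$ and all the rates of $J_i$ by the same number changes no schedule, so we assume
\[
\max_j s_{i,j}=1\qquad\text{for every } i.
\]
At \emph{speed} $\alpha$, job $J_i$ receives $\alpha s_{i,j}$ units of work per unit of time spent on $\pi_j$.

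A job is \emph{active} from its release until its completion, even if its deadline has passed. A \emph{schedule} gives at each instant a matching between active jobs and eligible processors. It is right-continuous and changes finitely often in any bounded interval. We write $S_i(e)$ and $F_i(e)$ for the start and completion times of $J_i$ under a given scheduler, when the vector of execution requirements is $e$. All schedulers are deterministic.

\begin{definition}[Predictable scheduler]\label{def:pred}
A scheduler is \emph{predictable} if, all other data being fixed, $e\le e^+$ componentwise implies $S_i(e)\le S_i(e^+)$ and $F_i(e)\le F_i(e^+)$ for all $i$.
\end{definition}

Applied to $e^-\le e$ and to $e\le e^+$, this gives the two-sided inequalities required in~\cite{CG}. We do not assume that deadlines are met under $e^+$.

\begin{definition}[Online and oblivious schedulers]
A scheduler is \emph{online} if at time $t$ it knows only the jobs released by $t$. It is \emph{oblivious} if it is given neither the execution requirements nor bounds on them, and only observes completions.
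\end{definition}

\begin{definition}[Speedup factor]
A job set is \emph{feasible} if some schedule at speed $1$ meets all its deadlines. A scheduler has \emph{speedup factor} $\alpha$ if at speed $\alpha$ it meets all deadlines of every feasible job set.
\end{definition}

For a feasible job set we fix one such schedule at speed $1$. Let $O_{i,j}\subseteq I_i$ be the set of instants at which it runs $J_i$ on $\pi_j$. These sets are disjoint for fixed $i$, and also for fixed $j$. Hence, for every interval $K$,
\begin{equation}\label{eq:feas}
e_i=\sum_j s_{i,j}|O_{i,j}|,\qquad \sum_j|O_{i,j}|\le D_i,\qquad \sum_{i:\,I_i\subseteq K}\ \sum_j|O_{i,j}|\le m|K|.
\end{equation}

\begin{definition}[Local-Priority scheduler]\label{def:lp}
An \emph{LP scheduler} has, for each processor $\pi_j$ and instant $t$, a total order $\succ_{j,t}$ on the released jobs. The orders are right-continuous in $t$ and change finitely often in any bounded interval. They depend neither on the actual execution requirements nor on the progress of the jobs.

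Let $A$ be the set of jobs active at $t$. Given a set $Q$ of pairs, called \emph{applications}, say that $J_i$ is \emph{beaten} on $\pi_j$ if $Q$ contains a pair $(\ell,j)$ with $J_\ell\succ_{j,t}J_i$. Start from $Q=\emptyset$ and apply the following rule until it adds nothing:
\begin{quote}
add $(i,j)$ if $J_i\in A$, $\pi_j$ is eligible for $J_i$, and $J_i$ is beaten on every processor that it ranks before $\pi_j$.
\end{quote}
Call the result $Q(A,t)$. Each active job runs on the first processor of its ranking on which it is not beaten in $Q(A,t)$, and waits if there is none.
\end{definition}

The condition of the rule stays true when $Q$ grows. So $Q(A,t)$ is the smallest set closed under the rule, and does not depend on the order of the at most $m|A|$ additions. Two jobs never get the same processor, since both would have applied to it and one would be beaten.

\section{The result of Cucu-Grosjean and Goossens~\cite{CG}}\label{sec:CG}

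Our starting point is the following statement. In it, and throughout this paper, FJP schedulers use the work-conserving rule of~\cite{CG}: in priority order, each active job takes the first free processor of its ranking, if there is one.

\begin{theorem}[\cite{CG}]\label{th:CG}
On unrelated processors, every FJP scheduler is predictable.
\end{theorem}

The oblivious schedulers covered by this theorem can waste almost the whole platform.

\begin{theorem}\label{th:fjp}
No oblivious FJP scheduler has a speedup factor $\alpha<m$, even if all jobs have the same window. EDF has speedup factor $m$.
\end{theorem}
\begin{proof}
Take an integer $n>m$ and $0<\varepsilon<1$. For each $j$, create $mn$ jobs of \emph{type} $j$, with window $[0,1)$, rate $1$ on $\pi_j$ and rate $\varepsilon$ elsewhere. The scheduler orders them before we choose the requirements.

Scan the jobs by decreasing priority. Stop as soon as $n$ jobs of one unused type have been seen since the previous stop. These $n$ jobs form a \emph{block}, their type becomes used, and the scan resumes. Each round passes over at most $n$ jobs of each unused type, so we obtain $m$ blocks $B_1,\dots,B_m$, in decreasing order of priority. Give requirement $(1-\varepsilon)/n$ to the jobs in the blocks and $\varepsilon/(mn)$ to the others. Each type needs at most one unit of work, so the set is feasible.

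Let $t_0=0$, and let $t_q$ be the first instant at which fewer than $m$ jobs of $B_q$ are unfinished. All processors are eligible for all jobs, so only the $m$ active jobs of highest priority run. Hence $B_q$ receives no work before $t_{q-1}$. By $t_q$ it has received at least $(1-m/n)(1-\varepsilon)$ units, at a total rate of at most $\alpha(1+m\varepsilon)$. Therefore
\[
t_m\ge\frac{m(1-m/n)(1-\varepsilon)}{\alpha(1+m\varepsilon)}.
\]
If $\alpha<m$, this exceeds $1$ for large $n$ and small $\varepsilon$, and a deadline is missed.

Now suppose that EDF misses a deadline $d$ at speed $m$. Let $K=[t,d)$ be the longest interval ending at $d$ throughout which some job with deadline at most $d$ is active. All such jobs active in $K$ have their windows in $K$. At each instant of $K$ one of them runs on its fastest processor. They thus receive at least $m|K|$ units of work and are not all finished, which contradicts~\eqref{eq:feas}.
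\end{proof}

One may try to do better with priorities that react to the progress of the jobs. On unrelated processors this can destroy predictability.

\paragraph*{Counter-example.} EDZL behaves like EDF, except that jobs of zero laxity come first. Here the laxity of $J_i$ is $d_i-t$ minus its remaining work. Take $m=3$ and the jobs
\[
J_1=(0,2,2),\quad J_2=(0,5,6),\quad J_3=(2,1,5),\quad J_4=(2,1,8),
\]
with rate vectors $(1,0,0)$, $(1,\frac12,0)$, $(1,0,\frac12)$ and $(0,1,0)$ respectively. At time $2$, job $J_2$ reaches zero laxity and takes $\pi_1$. Then $J_3$ takes $\pi_3$, and $J_4$ takes $\pi_2$ and completes at time $3$. All deadlines are met. If $e_1$ is reduced to $1$, the laxity of $J_2$ stays positive until time $3$. During $[2,3)$, job $J_3$ takes $\pi_1$ and $J_2$ takes $\pi_2$, so $J_4$ completes only at time $4$.

\section{Predictability}\label{sec:pred}

We first prove the two properties of deferred acceptance that we need. Both lemmas concern an arbitrary LP scheduler.

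\begin{lem}[Stability]\label{lem:stable}
If $J_i$ is active at $t$ and $\pi_j$ is eligible for it, then at time $t$ either $J_i$ runs on a processor $\pi_{j'}$ with $s_{i,j'}\ge s_{i,j}$, or $\pi_j$ runs a job $J_\ell\succ_{j,t}J_i$.
\end{lem}
\begin{proof}
If $J_i$ is not beaten on $\pi_j$, it runs on $\pi_j$ or on a processor that it ranks earlier. Otherwise let $J_\ell$ be the highest applicant to $\pi_j$, so that $J_\ell\succ_{j,t}J_i$. Since $J_\ell$ applied, it is beaten on all processors that it ranks before $\pi_j$. It is not beaten on $\pi_j$, so it runs there.
\end{proof}

In particular, an eligible processor never idles while a job waits or runs on a slower one.

\begin{lem}[Monotonicity]\label{lem:mono}
Let $J_i\in A\subseteq A^+$. If $J_i$ runs on $\pi_j$ at time $t$ when the active set is $A^+$, then it runs on $\pi_j$ or on a processor that it ranks earlier when the active set is $A$.
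\end{lem}
\begin{proof}
The set $Q(A^+,t)$ is closed under the rule for $A$, so it contains $Q(A,t)$. As $J_i$ is not beaten on $\pi_j$ in the larger set, it is not beaten there in the smaller one.
\end{proof}

\begin{theorem}\label{th:pred}
On unrelated processors, every LP scheduler is predictable. The inequalities of Definition~\ref{def:pred} remain true if the run with requirements $e$ also has larger rates $s'_{i,j}\ge s_{i,j}$, provided that the rankings and the orders are unchanged.
\end{theorem}
\begin{proof}
Let $\rho_i(t)$ and $\rho_i^+(t)$ be the remaining work of $J_i$ in the runs with $e$ and with $e^+$. The releases, the changes of orders and the completions in either run cut time into intervals, finitely many in any bounded range. On each of them the two active sets $A$, $A^+$ and the two matchings are constant.

We show by induction over these intervals that $\rho_i\le\rho_i^+$ for all $i$. This holds at time $0$. If it holds at the start of an interval, then $A\subseteq A^+$ on that interval. By Lemma~\ref{lem:mono}, a job of $A$ progresses at least as fast in the first run as in the second. A job outside $A$ is either unreleased in both runs or has $\rho_i=0$. So the inequalities hold up to and including the end of the interval.

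It follows that $F_i(e)\le F_i(e^+)$, and that $A\subseteq A^+$ at all times. When $J_i$ starts in the second run, it is either finished or active in the first. If it is active, it is running by Lemma~\ref{lem:mono}. Hence $S_i(e)\le S_i(e^+)$.
\end{proof}

The second sentence of the theorem covers jobs whose execution times fall below their bounds by different factors on different processors.

\begin{corollary}
Every FJP scheduler is an LP scheduler, so Theorem~\ref{th:pred} contains Theorem~\ref{th:CG}.
\end{corollary}
\begin{proof}
Let every $\succ_{j,t}$ be the FJP order. As in the proof of Lemma~\ref{lem:stable}, each processor with an applicant runs its highest one. So $J_i$ is beaten on $\pi_j$ exactly when $\pi_j$ runs a job of higher priority, and Definition~\ref{def:lp} reduces to the FJP rule.
\end{proof}

When WCETs may be used, nothing is lost by restricting attention to LP schedulers.

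\begin{corollary}\label{cor:univ}
For every schedule $\sigma$ of the jobs with requirements $e^+$, there is an LP scheduler under which, for all $e\le e^+$, no job completes later than in $\sigma$.
\end{corollary}
\begin{proof}
Put first in $\succ_{j,t}$ the job that $\sigma$ runs on $\pi_j$ at $t$, if any, and order the others by index. By Lemma~\ref{lem:stable}, each job progresses at least as fast as in $\sigma$ for as long as it is active.
\end{proof}

\section{Speedup}\label{sec:speed}

We now construct two online oblivious LP schedulers. Given an integer $L\ge1$, divide each window into $L$ equal \emph{stages}. Stage $h$ of $J_i$, for $0\le h<L$, is
\[
[\,r_i+hD_i/L,\ r_i+(h+1)D_i/L\,).
\]
During this stage the \emph{bid} of $J_i$ on $\pi_j$ is $b_{i,j}(t)\equals2^hs_{i,j}$. Outside $I_i$ its bids are $0$. In both definitions below, ties are broken by order of arrival.

\begin{definition}[Highest Bid, HB]
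Let $\Delta\ge1$ be a known bound on the ratio of any two relative deadlines, and let $L=\lceil\log_2(m\Delta)\rceil$. At time $t$, processor $\pi_j$ orders the jobs by decreasing $b_{i,j}(t)$.
\end{definition}

Under HB, a long job in a late stage can hold a processor throughout the window of a much shorter job. This is why $L$ depends on $\Delta$. The second scheduler uses bids only to decide which jobs compete, and lets the shortest window win.

\begin{definition}[Rotating Threshold, RT]
Let $L=\lceil\log_2m\rceil$ and $\kappa(t)\equals\lfloor L^2t\rfloor\bmod L$. At time $t$, processor $\pi_j$ puts the jobs with $b_{i,j}(t)\ge2^{\kappa(t)}$ before all others. It orders each of the two groups by increasing relative deadline.
\end{definition}

We analyze the two schedulers together, with $N\equals L$ for HB and $N\equals L^2$ for RT. The \emph{bid of a running job} means its bid on the processor that runs it.

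\begin{lem}\label{lem:bid}
Suppose that $J_i$ is active throughout one of its stages, in which its bid on $\pi_j$ is $b\ge1$. Let $k=\lfloor\log_2b\rfloor$. Then this stage has a subset of measure $D_i/N$ at each instant of which either
\begin{enumerate}
\item $J_i$ runs with a bid of at least $b$, or
\item $\pi_j$ runs a job $J_\ell$ with a bid of at least $2^k$, and under RT moreover $D_\ell\le D_i$.
\end{enumerate}
\end{lem}
\begin{proof}
For HB, take the whole stage and apply Lemma~\ref{lem:stable}.

For RT, note that $0\le k<L$, and take the instants of the stage at which $\kappa(t)=k$. Since $r_i$ and $D_i$ are integers, the stage consists of $D_i$ intervals $[q/L,(q+1)/L)$ with $q$ an integer. In each of them $\kappa$ equals $k$ for a time $1/L^2$, so the chosen set has measure $D_i/L^2$. At these instants $J_i$ is in the first group of $\pi_j$. Any job that precedes it is in that group too, and has no larger relative deadline. Lemma~\ref{lem:stable} concludes.
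\end{proof}

Lemma~\ref{lem:bid} controls only a fraction $1/N$ of a window, and the feasible schedule may run the job anywhere in the window. The next lemma bridges this difference at a cost of $O(N)$, whatever the lengths of the windows.

\begin{lem}\label{lem:price}
Let $X$ be a finite set of indices of jobs of a feasible job set, and let $y_{i,j}\ge0$. Let $\beta_j$ and $\gamma_i$ be nonnegative step functions of time with bounded support. Suppose that for all $i\in X$ and all $j$,
\[
\bigl|\{t\in I_i:\ \beta_j(t)+\gamma_i(t)\ge y_{i,j}\}\bigr|\ge D_i/N.
\]
Then
\[
\sum_{i\in X}\sum_jy_{i,j}|O_{i,j}|\ \le\ 4N\sum_j\int\beta_j+2N\sum_{i\in X}\int\gamma_i .
\]
\end{lem}
\begin{proof}
Let $c_i=(2N/D_i)\int\gamma_i$. By Markov's inequality, $\gamma_i>c_i$ on a set of measure at most $D_i/(2N)$. Hence $\beta_j\ge y_{i,j}-c_i$ on a subset of $I_i$ of measure at least $D_i/(2N)$.

Fix $j$ and $z>0$, and put
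\[
X_z=\{i\in X:\ y_{i,j}-c_i>z\},\qquad E_z=\{t:\ \beta_j(t)>z\}.
\]
Every $i\in X_z$ satisfies $D_i\le2N|I_i\cap E_z|$. Choose a minimal $Y\subseteq X_z$ whose windows have the same union as those of $X_z$. No instant lies in three windows of $Y$, because among three intervals with a common point one is covered by the other two. The sets $O_{i,j}$, $i\in X_z$, are disjoint and lie in this union. Thus
\[
\sum_{i\in X_z}|O_{i,j}|\le\sum_{i\in Y}D_i\le2N\sum_{i\in Y}|I_i\cap E_z|\le4N|E_z|.
\]
Integrating over $z>0$ gives
\[
\sum_{i\in X}\max\{y_{i,j}-c_i,0\}\,|O_{i,j}|\le4N\int\beta_j .
\]
By~\eqref{eq:feas} we also have $\sum_jc_i|O_{i,j}|\le c_iD_i=2N\int\gamma_i$. Summing the former inequality over $j$ and the latter over $i$, and adding, proves the lemma.
\end{proof}

\begin{theorem}\label{th:speed}
RT and HB are online, oblivious and predictable on $m\ge2$ unrelated processors. Moreover:
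\begin{enumerate}
\item at any speed $\alpha>72\lceil\log_2m\rceil^2$, RT meets all deadlines of every feasible job set with integer releases and deadlines;
\item at any speed $\alpha>72\lceil\log_2(m\Delta)\rceil$, HB meets all deadlines of every feasible job set whose relative deadlines are within a factor $\Delta$ of each other.
\end{enumerate}
\end{theorem}
\begin{proof}
The orders depend only on time and on the releases, deadlines and rates of the released jobs. So both are online oblivious LP schedulers, and they are predictable by Theorem~\ref{th:pred}.

Let $\alpha>72N$, and suppose that a deadline of a feasible job set is missed. Jobs released after that deadline play no role in the miss, so we may assume that the set is finite.

\emph{Notation.} Let $\gamma_i(t)$ be the bid of $J_i$ if it runs at $t$, and $0$ otherwise. For an interval $K$, let
\[
G(K)\equals\sum_{i:\,I_i\subseteq K}\int\gamma_i ,
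\]
and let $3K$ be the interval with the same center and three times the length. Under RT, call every bounded nonempty interval \emph{admissible}. Under HB, call a bounded interval admissible if its length is at least $\max_\ell D_\ell$. If $K$ is admissible, so is $3K$. Let $G^*$ be the supremum of $G(K)/|K|$ over admissible $K$. It is finite, since the running jobs have total bid at most $m2^{L-1}$ at any time. We use the following observation twice.
\begin{quote}
$(*)$ If $I_i\subseteq K$ and $K$ is admissible, then the job $J_\ell$ in case~2 of Lemma~\ref{lem:bid} satisfies $I_\ell\subseteq3K$.
\end{quote}
Indeed, $J_\ell$ has a positive bid at an instant of $I_i$, so $I_\ell$ meets $K$. Also $D_\ell\le|K|$ under both schedulers.

\emph{Feasibility makes $G^*$ small.} Fix an admissible $K$ and let $X=\{i: I_i\subseteq K\}$. For $i\in X$, let $h_i$ be the last stage at whose first instant $J_i$ is active. The job receives at most $e_i$ units of work, and its bid on $\pi_j$ is at most $2^{h_i}s_{i,j}$ whenever it runs there. So
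\begin{equation}\label{eq:gain}
\alpha\int\gamma_i\le2^{h_i}e_i=\sum_j2^{h_i}s_{i,j}|O_{i,j}|.
\end{equation}
Put $y_{i,j}=2^{h_i-1}s_{i,j}$ if this number is at least $1$, and $y_{i,j}=0$ otherwise. In both cases $2^{h_i}s_{i,j}\le2+2y_{i,j}$. Let $\beta_j(t)$ be twice the bid of the job that $\pi_j$ runs at $t$, if there is one and its window lies in $3K$, and $0$ otherwise. Then $\sum_j\int\beta_j=2G(3K)$.

We check the hypothesis of Lemma~\ref{lem:price}. It is trivial if $y_{i,j}=0$. Otherwise $h_i\ge1$, because $s_{i,j}\le1$. Then $J_i$ is active throughout stage $h_i-1$, where its bid on $\pi_j$ is $y_{i,j}\ge1$. Lemma~\ref{lem:bid} provides a set of measure $D_i/N$. At an instant of case~1 we have $\gamma_i(t)\ge y_{i,j}$. At an instant of case~2 we have $\beta_j(t)\ge2^{k+1}>y_{i,j}$, by $(*)$. So the hypothesis holds.

Summing~\eqref{eq:gain} over $X$, and using~\eqref{eq:feas} and Lemma~\ref{lem:price}, we obtain
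\begin{align*}
\alpha G(K)&\le2m|K|+2\sum_{i\in X}\sum_jy_{i,j}|O_{i,j}|\\
&\le2m|K|+16N\,G(3K)+4N\,G(K)\\
&\le2m|K|+20N\,G(3K)\ \le\ (2m+60N\,G^*)\,|K|.
\end{align*}
Taking the supremum over $K$ gives $(\alpha-60N)G^*\le2m$. Since $\alpha>72N$,
\begin{equation}\label{eq:small}
G^*<\frac{m}{6N}.
\end{equation}

\emph{A deadline miss makes $G^*$ large.} Let $J_i$ miss its deadline. It is active throughout its last stage, where its bid on its fastest processor is $2^{L-1}$. Under RT let $K=I_i$. Under HB let $K\supseteq I_i$ have length $\max_\ell D_\ell\le\Delta D_i$. In both cases $K$ is admissible, and the choice of $L$ gives $2^LD_i\ge m|K|$. Apply Lemma~\ref{lem:bid} with $b=2^k=2^{L-1}$, together with $(*)$. For a time $D_i/N$, some job whose window lies in $3K$ runs with a bid of at least $2^{L-1}$. Hence
\[
G^*\ge\frac{G(3K)}{3|K|}\ge\frac{2^{L-1}D_i}{3N|K|}\ge\frac{m}{6N},
\]
which contradicts~\eqref{eq:small}.
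\end{proof}

We end by comparing HB with all oblivious schedulers. The lower bound in the next statement is due to Shmoys, Wein and Williamson~\cite{SWW}. We include a short proof for our model.

\begin{corollary}\label{cor:opt}
Fix $c\ge0$, and consider job sets whose relative deadlines are within a factor $m^c$ of each other. The best speedup factor of a deterministic oblivious scheduler is $\Theta(\log m)$, and this order is attained by an online predictable scheduler. The best speedup factor of an oblivious FJP scheduler is $m$.
\end{corollary}
\begin{proof}
Given Theorems~\ref{th:fjp} and~\ref{th:speed}, only the $\Omega(\log m)$ bound remains. Take $m$ jobs with window $[0,1)$, each with rate $u_j=\sqrt j-\sqrt{j-1}$ on $\pi_j$, so that $1=u_1>\dots>u_m$. Run an oblivious scheduler at speed $\alpha$ and reveal the requirements as follows. While $k$ jobs are unfinished, the first one to have received $u_k$ units is declared complete (only one, in case of a tie). Jobs unfinished at time $1$ get the unused values $u_j$. The requirements are a permutation of $u_1,\dots,u_m$, so the set is feasible.

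Let $W(t)$ be the total remaining work, with $W(0)=\sqrt m$. While $k\ge2$ jobs are unfinished, their requirements add up to $\sqrt k$ and each has received at most $u_k$ units. Thus
\[
W\ge\sqrt k-ku_k=\sqrt k\,\frac{\sqrt{k-1}}{\sqrt k+\sqrt{k-1}}\ge\frac25\sqrt k .
\]
Meanwhile $W$ decreases at a rate of at most $\alpha\sqrt k\le\frac52\alpha W$. If all deadlines are met, the number of unfinished jobs drops to one at some time $t\le1$, and then $W(t)\le1$. So $\sqrt m\,\exp(-5\alpha/2)\le1$, that is, $\alpha\ge(\ln m)/5$.
\end{proof}

\section{Conclusion}

The predictability theorem of~\cite{CG} extends to priorities that depend on the processor and on time. For oblivious schedulers, the extension lowers the attainable speedup factor from $m$ to $O(\log^2m)$, for integer releases and deadlines. When relative deadlines are within a known polynomial factor of each other, it gives the optimal order $\log m$, so predictability then costs at most a constant factor.

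Two limitations remain. For unrestricted deadlines we have not closed the gap between $\Omega(\log m)$ and $O(\log^2m)$. Also, our constants are large, so the bounds improve on $m$ only for large platforms, and RT relies heavily on free preemption, since its threshold changes up to $\lceil\log_2m\rceil^2$ times per time unit.

\end{document}
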